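# Purification by Ignorance in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distance-based model of Acar and Meir, a player knows her opponents' strategies only up to a ball of radius $r$. Under local dominance, she rejects an action only if another strategy dominates it on that ball. We ask how much of this ignorance lets players do without randomization.

Consider the Euclidean metric and any $n$-player game with payoffs in $[0,1]$ and a bounded number of actions per player. We show that a pure profile drawn from any Nash equilibrium is, with probability at least $1-\varepsilon$, locally undominated up to a gain of $\varepsilon$ at radius $O(\sqrt{\log(n/\varepsilon)})$. No continuity, anonymity or sparsity is assumed. The conclusion is exact, at radius $O(\sqrt{\log n})$, for two-action games without ties and with polynomially bounded integer payoffs, and for equilibria that meet a regularity condition with inverse-polynomial margin. A two-action win-lose game shows that the order $\sqrt{\log n}$ is necessary even for existence.

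## Introduction

Models of strict uncertainty are meant to describe agents who do not reason with a prior. Acar and Meir (2020) proposed such a model for normal-form games. Each player considers all profiles within distance $r$ of the true one, and applies a decision rule to this set. Their general existence results, like those for the related strategically robust equilibria (Lanzetti et al. 2025), concern mixed strategies. The agents are thus spared a prior, but may still have to randomize.

In Plurality voting, where distance-based local dominance originated, pure equilibria exist (Meir, Lev, and Rosenschein 2014). In a general game, enough ignorance will stabilize any profile of undominated actions, but the space of profiles has Euclidean diameter about $\sqrt n$. The question is whether a much smaller radius suffices.

Purification has a long history. Harsanyi (1973) purifies regular equilibria by adding private payoff shocks with a common prior. Kalai (2004) shows that, in large games that are continuous and semi-anonymous, a realization of a mixed equilibrium is approximately stable ex post. Azrieli and Shmaya (2013) drop anonymity. They obtain a pure $\varepsilon$-equilibrium whenever no player can change another's payoff by more than $\varepsilon/\sqrt{8n\log(2mn)}$, where $m$ bounds the number of actions.

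Without a bound on influence, Gradwohl and Reingold (2010) prove stability when players are exposed to only part of the realized profile. Pradelski and Tarbush (2025) find pure approximate equilibria in random games. Our setting has worst-case games, unrestricted influence, and players who observe the whole profile imprecisely.

The usual tools do not directly give a small radius here. Concentration in Hamming distance, as used by Azrieli and Shmaya, works at the scale of $\sqrt n$ changed actions, which is Euclidean distance $n^{1/4}$. Talagrand's (1995) convex distance has the right scale, but it produces *correlated* beliefs, whereas the ball consists of independent strategies. Ledoux's (1997) inequality covers multilinear functions, but needs a bound on their gradient.

We start from Marton's (1996) coupling proof of Talagrand's inequality; see also Dembo (1997) and Gozlan et al. (2017). Conditionally on the realized profile, this coupling is a product distribution, and so it can serve as a belief. We combine it with martingale arguments that control deviations chosen after the profile is seen.

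**Contribution and paper structure.** After the preliminaries and the probabilistic tools, we prove the following for payoffs in $[0,1]$.

- With boundedly many actions, a sample from any Nash equilibrium is, with probability at least $1-\varepsilon$, an $\varepsilon$-approximate distance-based equilibrium at radius $O(\sqrt{\log(n/\varepsilon)})$ (Theorem 5).
- If only pure deviations count, radius $O(\sqrt{\log(nm/\varepsilon)})$ suffices for any number $m$ of actions (Theorem 6).
- The sample is an exact equilibrium in the sense of Acar and Meir, at radius $O(\sqrt{\log n})$, in two cases. The first is two-action games without ties whose payoffs are, up to scaling, polynomially bounded integers (Corollary 7). The second is equilibria of inverse-polynomial margin in games with boundedly many actions (Theorem 8).
- Radius $\Omega(\sqrt{\log n})$ is necessary for existence, even in two-action win-lose games without ties (Theorem 10).

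At the threshold, the root-mean-square uncertainty about an opponent is of order $\sqrt{(\log n)/n}$. We end with examples and open questions.

## Preliminaries and Notation

A game has $n\ge2$ players. Player $i$ has a set $A_i$ of at most $m$ actions, a set $\Pi_i$ of mixed strategies, and a utility function $u_i$. Unless stated otherwise, payoffs lie in $[0,1]$.

We identify an action with its point mass, and a mixed profile with its product distribution. A function $f$ on pure profiles is extended by $f(p)=\mathbb E_{z\sim p}f(z)$. Social welfare is $SW=\sum_i u_i$. A game is *without ties* if $u_i(b,a_{-i})\ne u_i(b',a_{-i})$ for all $i$, $a_{-i}$ and $b\ne b'$. It is *win-lose* if its payoffs lie in $\{0,1\}$.

We use the metric $d(p,q)=\big(\sum_j\|p_j-q_j\|_{TV}^2\big)^{1/2}$. All our balls are centered at pure profiles $x$, for which
$$d(x,p)=\Big(\sum_j\big(1-p_j(x_j)\big)^2\Big)^{1/2}.$$
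This is the Euclidean formula that Acar and Meir use in their comparison with robust equilibrium. The Euclidean distance between the concatenated probability vectors lies between $d(x,p)$ and $\sqrt2\,d(x,p)$, so that convention changes only constants.

Let $\mathcal B(x,r)$ be the set of mixed profiles $p$, of the same players as $x$, with $d(x,p)\le r$. The belief set of player $i$ at a pure profile $a$ is $\mathcal B(a_{-i},r)$.

**Definition 1** (Acar and Meir 2020). A strategy $\pi_i\in\Pi_i$ *locally dominates* $a_i$ at $a$ if $u_i(\pi_i,p)\ge u_i(a_i,p)$ for all $p\in\mathcal B(a_{-i},r)$, with strict inequality for some such $p$. The profile $a$ is a *$U_r$-equilibrium* if no player's action is locally dominated.

Our approximate version keeps this dominance relation and disregards moves of negligible value.

**Definition 2.** For $\varepsilon>0$, a pure profile $a$ is an *$\varepsilon$-$U_r$-equilibrium* if, for every $i$, each $\pi_i$ that locally dominates $a_i$ satisfies $u_i(\pi_i,a_{-i})<u_i(a)+\varepsilon$.

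We write $|v|$ for the Euclidean norm of a vector. We use the standard fact that, for $0<\kappa\le1$, every subset of the unit ball of a $D$-dimensional normed space contains a $\kappa$-net of itself with at most $(3/\kappa)^D$ points.

## Beliefs around a Random Profile

Throughout this section, $\mu=\mu_1\times\dots\times\mu_k$ is a product distribution on a finite set $\Omega=A_1\times\dots\times A_k$.

### Recovering the mixed profile

We first write $\mu$ as a mixture of independent beliefs, most of which lie near a prescribed set. The construction is Marton's sequential coupling.

**Proposition 1.** *Let $X\subseteq\Omega$ have $\mu(X)>0$, and draw $x$ from $\nu=\mu(\cdot\mid X)$. There are mixed profiles $p(x)$ such that*

*(a) $\mathbb E f(p(x))=f(\mu)$ for every $f:\Omega\to\mathbb R$;*

*(b) $\mathbb E\exp\big(d(x,p(x))^2/8\big)\le\mu(X)^{-1/2}$.*

*Proof.* Let $\nu_j$ be the conditional law of $x_j$ given $x_{<j}$. Let $\rho_j$ be the distribution proportional to $(\mu_j-\nu_j)_+$, with $\rho_j=\mu_j$ if $\mu_j=\nu_j$. Put
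$$\ell_j=\frac{\mu_j(x_j)}{\nu_j(x_j)},\qquad t_j=(1-\ell_j)_+,\qquad p_j=(1-t_j)\mathbf 1_{x_j}+t_j\rho_j .$$

(a) The strategy $p_j$ depends only on $x_{\le j}$, and
$$\mathbb E[p_j\mid x_{<j}]=\min(\mu_j,\nu_j)+(\mu_j-\nu_j)_+=\mu_j .$$
By multilinearity, $f(p_1,\dots,p_j,\mu_{j+1},\dots,\mu_k)$ is a martingale in $j$. It starts at $f(\mu)$ and ends at $f(p(x))$.

(b) For every $\ell>0$,
$$\sqrt\ell\,\exp\big((1-\ell)_+^2/8\big)\le\frac{1+\ell}2. \tag{1}$$
For $\ell\ge1$ this is the AM–GM inequality. For $\ell<1$ it follows from
$$\frac{4\ell}{(1+\ell)^2}=1-\Big(\frac{1-\ell}{1+\ell}\Big)^2\le e^{-(1-\ell)^2/4}.$$
We have $\prod_j\ell_j=\mu(x)/\nu(x)=\mu(X)$ and $d(x,p(x))^2\le\sum_jt_j^2$. Multiplying (1) over $j$ gives
$$\sqrt{\mu(X)}\,\exp\big(d(x,p(x))^2/8\big)\le\prod_j\frac{1+\ell_j}2 .$$
Since $\mathbb E[\ell_j\mid x_{<j}]\le1$, the right side has expectation at most $1$. ∎

It follows that a bounded function is rarely above its mean on an entire ball.

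**Proposition 2.** *For $f:\Omega\to[-1,1]$, $\eta>0$ and $r\ge0$,*
$$\mu\{x: f\ge f(\mu)+\eta\text{ on }\mathcal B(x,r)\}\le4\eta^{-2}e^{-r^2/4}.$$

*Proof.* Call the set $X$ and assume $\mu(X)>0$. Then $f(\mu)+\eta\le1$. Apply Proposition 1, and let $q$ be the probability that $d(x,p(x))>r$.

Outside that event, $f(p(x))\ge f(\mu)+\eta$. On it, $f(p(x))\ge-1\ge f(\mu)+\eta-2$. So (a) gives $q\ge\eta/2$. By (b) and Markov's inequality, $q\le e^{-r^2/8}\mu(X)^{-1/2}$. Combining the two bounds proves the claim. ∎

### Dominance without slack

Proposition 2 does not yet control local dominance. The gain from a dominating strategy may be large at the center of the ball and arbitrarily close to zero elsewhere in it. To deal with this, we reveal the profile one coordinate at a time.

**Proposition 3.** *Let $f:\Omega\to[-1,1]$ satisfy $f(\mu)\le0$. Let $r\ge1$ and $X=\{x:f\ge0\text{ on }\mathcal B(x,r)\}$. Then*
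$$\mathbb E_\mu[f\,\mathbf 1_X]\le3e^{-(r^2-1)/12}.$$

*Proof.* Put $\theta=e^{-(r^2-1)/12}$. We may assume $\mu(X)\ge\theta$. Draw $x\sim\mu$. Let $\tau$ be the first $t$ with $\mu(X\mid x_{\le t})<\theta$, and let $\tau=\infty$ if there is none. Then
$$\Pr(x\in X,\ \tau<\infty)\le\theta,$$
and $\tau=\infty$ implies $x\in X$.

Fix a prefix $x_{\le t}$ at which $\tau=t$. Since $\mu(X\mid x_{<t})\ge\theta$, there is $b\in A_t$ for which $Y=\{y:(x_{<t},b,y)\in X\}$ has $\mu_{>t}(Y)\ge\theta$. Changing $b$ to $x_t$ costs at most $1$ in squared distance. Hence $g=f(x_{\le t},\cdot)$ is nonnegative on $\mathcal B(y,\sqrt{r^2-1})$ for every $y\in Y$.

If $g(\mu_{>t})=-\eta<0$, Proposition 2 gives $\theta\le4\eta^{-2}\theta^3$, so $\eta\le2\theta$. Thus $\mathbb E[f\mid x_{\le t}]\ge-2\theta$ in every case.

Summing over these prefixes gives $\mathbb E[f\,\mathbf 1_{\tau<\infty}]\ge-2\theta$. As $f(\mu)\le0$, we get $\mathbb E[f\,\mathbf 1_{\tau=\infty}]\le2\theta$. The rest of $X$ contributes at most $\theta$. ∎

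### Deviations chosen in hindsight

There is a continuum of mixed deviations, and a player may pick one after seeing $x$. Rounding it to a net need not preserve dominance. We use instead the following fact: a martingale is unlikely to move far into a half-space that it almost never leaves, even if the half-space is chosen afterwards.

**Proposition 4.** *For each $D\ge0$ there is $c_D\ge1$ with the following property. Let $0<\alpha\le1/2$. Let $(Z_s)_{s\ge0}$ be a martingale with continuous paths in the unit ball of $\mathbb R^D$, starting at $0$ and constant after some fixed time. Then the probability that there is a vector $v$ with*
$$|v|\le1,\qquad\min_s\langle v,Z_s\rangle\ge-\alpha^{c_D},\qquad\max_s\langle v,Z_s\rangle\ge\alpha \tag{2}$$
*is at most $\alpha$.*

*Proof.* We use induction on $D$. For $D=0$ the event is empty, and we take $c_0=1$. For $D\ge1$, set
$$\alpha'=\frac\alpha{6D},\qquad\theta=\frac{(\alpha')^{c_{D-1}}}2,\qquad\kappa=\frac{\theta^2}{16},\qquad K=3D,$$
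and let $R_l=\kappa^{K+1-l}$ for $0\le l\le K$. The number $R_0$ is a positive constant times a power of $\alpha$, with both the constant and the exponent depending only on $D$. So we can choose $c_D$ such that $\alpha^{c_D}\le R_0$ for all $\alpha\le1/2$.

Let $T_l$ be the first time at which $|Z|=R_l$. When it is finite, let $e_l=Z_{T_l}/R_l$. Suppose that $v$ satisfies (2). Since $R_K<\alpha$, all the $T_l$ are finite and precede the time at which $\langle v,Z\rangle$ reaches $\alpha$. There are two cases.

*Case 1: $\langle v,e_l\rangle\le\theta$ for some $l\in\{1,\dots,K\}$.* We also have $\langle v,e_l\rangle\ge-R_0/R_l\ge-\theta$. Let $v'$ and $Z'_s$ be the projections of $v$ and $Z_{T_l+s}$ onto $e_l^\perp$. Then
$$|\langle v',Z'_s\rangle-\langle v,Z_{T_l+s}\rangle|\le\theta .$$
So $\langle v',Z'\rangle$ is always at least $-2\theta=-(\alpha')^{c_{D-1}}$, and it reaches $\alpha-\theta\ge\alpha'$.

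For fixed $l$, the process $Z'$ does not depend on $v$. Identify $e_l^\perp$ with $\mathbb R^{D-1}$ by an isometry determined at time $T_l$, and put $Z'=0$ if $T_l=\infty$. Then $Z'$ is a continuous martingale in the unit ball of $\mathbb R^{D-1}$ that starts at $0$. By induction and a union bound over $l$, Case 1 has probability at most $K\alpha'=\alpha/2$.

*Case 2: $\langle v,e_l\rangle>\theta$ for all $l\in\{1,\dots,K\}$.* Fix a $\kappa$-net of the unit ball, and take a net point $w$ with $|v-w|\le\kappa$. Up to time $T_l$ we have $|Z|\le R_l$, and $R_0\le\kappa R_l$. Therefore the following event $E_l(w)$ occurs for every $l\in\{1,\dots,K\}$:
$$T_l<\infty,\qquad\langle w,Z_s\rangle>-3\kappa R_l\ \text{ on }[T_{l-1},T_l],\qquad\langle w,Z_{T_l}\rangle\ge(\theta-\kappa)R_l .$$

Now fix $w$, and consider the martingale $\langle w,Z_s\rangle+3\kappa R_l$ from time $T_{l-1}$ on. It starts at no more than $4\kappa R_l$. On $E_l(w)$ it remains positive until it has reached $\theta R_l$. By optional stopping, $E_l(w)$ has conditional probability at most $4\kappa/\theta=\theta/4$ given the history at $T_{l-1}$.

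The event $E_l(w)$ is determined by time $T_l$, so these bounds multiply. A union bound over the net shows that Case 2 has probability at most
$$(48/\theta^2)^D(\theta/4)^{3D}\le\theta\le\alpha/2 .$$
Adding the two cases completes the induction. ∎

## Existence Results

In this section $\sigma$ is a Nash equilibrium, which always exists (Nash 1951), and $a$ is a pure profile drawn from $\sigma$. Conditionally on $a_i$, the profile $a_{-i}$ has law $\sigma_{-i}$. We begin with the main theorem.

**Theorem 5.** *For every $m$ there is a constant $C_m$ such that the following holds in every $n$-player game with payoffs in $[0,1]$ and at most $m$ actions per player. If $0<\varepsilon\le1/2$ and*
$$r\ge C_m\sqrt{\ln(n/\varepsilon)},$$
*then a profile drawn from any Nash equilibrium is an $\varepsilon$-$U_r$-equilibrium with probability at least $1-\varepsilon$.*

*Proof.* Fix a player $i$, and condition on $a_i=h$ for an action $h$ in the support of $\sigma_i$. Number the opponents $1,\dots,k$, and write $\mu=\sigma_{-i}$ and $x=a_{-i}$. For $b\in A_i$ let
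$$f_b=u_i(b,\cdot)-u_i(h,\cdot),\qquad F_b=\frac{f_b-f_b(\mu)}{2\sqrt m}.$$
After padding with zeros, $F=(F_b)_b$ takes values in the unit ball of $\mathbb R^m$, and $F(\mu)=0$. Put $\alpha=\varepsilon/(2mn)$ and $\eta=\alpha^{c_m}$, with $c_m$ from Proposition 4.

Suppose that $\pi_i$ locally dominates $h$ and gains at least $\varepsilon$ at $x$. Since $h$ is a best response to $\mu$, every $f_b(\mu)$ is at most $0$. So the vector $v=\pi_i$ satisfies
$$|v|\le1,\qquad\langle v,F\rangle\ge0\text{ on }\mathcal B(x,r),\qquad\langle v,F(x)\rangle\ge\alpha. \tag{3}$$
We show that such a vector exists with probability at most $2\alpha$. A union bound over the players then proves the theorem.

Fix an $(\eta/3)$-net $W$ of the unit ball of $\mathbb R^m$. Call $x$ *typical* if, for all $t\le k$, $b\in A_t$ and $w\in W$, there is $p\in\mathcal B(x_{>t},\sqrt{r^2-1})$ with
$$\langle w,F(x_{<t},b,p)\rangle<\langle w,F(x_{<t},b,\mu_{>t})\rangle+\eta/3 .$$
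By Proposition 2, applied conditionally on $x_{<t}$, the probability that $x$ is not typical is at most
$$nm\,(9/\eta)^m\cdot36\eta^{-2}e^{-(r^2-1)/4}.$$
This is at most $\alpha$ if $C_m$ is large enough.

Let $x$ be typical and let $v$ satisfy (3). Choose $w\in W$ within $\eta/3$ of $v$. Each profile $(x_{<t},b,p)$ above lies in $\mathcal B(x,r)$, so $\langle v,F\rangle$ is nonnegative there. Passing from $v$ to $w$, using typicality, and passing back to $v$ each lose at most $\eta/3$. Hence
$$\langle v,F(x_{<t},b,\mu_{>t})\rangle\ge-\eta\qquad\text{for all }t\text{ and all }b\in A_t. \tag{4}$$

Finally, we reveal $x$ continuously. Take a Brownian motion $\beta$ with its usual filtration $(\mathcal F_s)$, and realize $x_t\sim\mu_t$ as a function of $\beta_t-\beta_{t-1}$. The martingale $Z_s=\mathbb E[F(x)\mid\mathcal F_s]$ has a continuous version, with $Z_0=0$ and $Z_s=F(x)$ for $s\ge k$.

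For $s\in[t-1,t]$, the vector $Z_s$ is a convex combination of the vectors $F(x_{<t},b,\mu_{>t})$, $b\in A_t$. Thus (3) and (4) imply (2), which has probability at most $\alpha$ by Proposition 4. Together with the atypical profiles, this gives $2\alpha$. ∎

In the voting model of Meir, Lev, and Rosenschein (2014), dominance compares pure actions. For such deviations we obtain an explicit radius that depends only mildly on $m$.

**Theorem 6.** *Consider a game with payoffs in $[0,1]$ and at most $m$ actions per player. Let $r\ge1$ and $\varepsilon>0$, and draw $a$ from a Nash equilibrium. The probability that some player $i$ has a pure action that locally dominates $a_i$ and gains at least $\varepsilon$ against $a_{-i}$ is at most*
$$\frac{3nm}{\varepsilon}\,e^{-(r^2-1)/12}.$$

*Proof.* Condition on $a_i=h$, and apply Proposition 3 to $f=u_i(b,\cdot)-u_i(h,\cdot)$. Since $f\ge0$ on $X$, Markov's inequality bounds the probability that $a_{-i}\in X$ and $f(a_{-i})\ge\varepsilon$ by $3\varepsilon^{-1}e^{-(r^2-1)/12}$. Average over $h$, and sum over $i$ and $b$. ∎

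### Exact equilibria

We now give two conditions under which the tolerance $\varepsilon$ disappears. The first concerns the game and applies to all its Nash equilibria.

**Corollary 7.** *Consider a two-action game without ties and with payoffs in $\{0,1,\dots,M\}$. Let $0<\delta<1$ and*
$$r^2\ge1+12\ln(6nM/\delta).$$
*A profile drawn from any Nash equilibrium is a $U_r$-equilibrium with probability at least $1-\delta$. In that event, each player's action is a strict best response to some totally mixed profile in her belief set.*

*Proof.* Divide the payoffs by $M$. If a mixed strategy locally dominates $a_i$, then so does the other pure action. Its gain at $a_{-i}$ is nonnegative and nonzero, hence at least $1/M$. Apply Theorem 6 with $\varepsilon=1/M$.

At a $U_r$-equilibrium, the other action's gain is nonzero at the center of the ball, so it must be negative somewhere in the ball. Totally mixed profiles are dense in the ball, which gives the last claim. ∎

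Each player can therefore justify her action by independent trembles of her opponents, of root-mean-square size at most $r/\sqrt{n-1}$. Unlike in trembling-hand perfection, different players may imagine different trembles, and a few of the trembles may be large.

The second condition concerns the equilibrium and allows any number of actions.

**Definition 3.** An equilibrium $\sigma$ has *margin* $\gamma\in(0,1]$ if the following holds. For every player $i$, every $h$ in the support of $\sigma_i$, and every $\pi_i$ with $\pi_i(h)=0$, there are $j\ne i$ and $q_j\in\Pi_j$ such that
$$u_i(h,q_j,\sigma_{-ij})\ge u_i(\pi_i,q_j,\sigma_{-ij})+\gamma .$$

Call $\sigma$ *regular* if every best response lies in the support, and the indifference equations on the supports have a nonsingular Jacobian. These are the equilibria that Harsanyi's theorem purifies.

**Theorem 8.** *Consider a game with payoffs in $[0,1]$ and at most $m$ actions per player. Every regular equilibrium has a positive margin. If $\sigma$ has margin $\gamma$ and $r\ge1$, then a profile drawn from $\sigma$ fails to be a $U_r$-equilibrium with probability at most*
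$$n\,(9/\gamma)^{m+2}e^{-(r^2-1)/4}.$$

*Proof.* For $i,h,\pi_i$ as in Definition 3, write $f_{\pi_i}=u_i(\pi_i,\cdot)-u_i(h,\cdot)$.

Let $\sigma$ be regular, and suppose that $f_{\pi_i}(q_j,\sigma_{-ij})\ge0$ for all $j$ and $q_j$. Since $h$ is a best response, $f_{\pi_i}(\sigma_{-i})=0$. So $\pi_i$ is supported on the support of $\sigma_i$.

For $b$ in the support of $\sigma_j$, the numbers $f_{\pi_i}(b,\sigma_{-ij})$ are nonnegative and have mean zero, so they all vanish. Thus a nontrivial combination of player $i$'s indifference equations has zero gradient, contradicting regularity. Hence $\min_{j,q_j}f_{\pi_i}(q_j,\sigma_{-ij})<0$ for every $\pi_i$, and compactness gives a positive margin.

For the probability bound, condition on $a_i=h$. Fix a $(\gamma/3)$-net, in the $\ell_1$ norm, of the strategies with $\pi_i(h)=0$. If $h$ is locally dominated, then after removing the mass on $h$ and rescaling, it is dominated by such a strategy. So some net point $\pi'$ has $f_{\pi'}\ge-\gamma/3$ on $\mathcal B(a_{-i},r)$.

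Fix $\pi'$, take $j$ and $q_j$ from Definition 3, and let $g=f_{\pi'}(q_j,\cdot)$. Then $g(\sigma_{-ij})\le-\gamma$. The event above implies $g\ge-\gamma/3$ on $\mathcal B(a_{-ij},\sqrt{r^2-1})$. By Proposition 2, this has probability at most $9\gamma^{-2}e^{-(r^2-1)/4}$. Sum over the at most $(9/\gamma)^m$ net points and over the players. ∎

### Welfare

Since almost every realization is stable, purification costs almost no welfare.

**Corollary 9.** *For the games and values of $\varepsilon$ in Theorem 5, let $r\ge C_m\sqrt{2\ln(n/\varepsilon)}$. For every Nash equilibrium $\sigma$ there is a pure $\varepsilon$-$U_r$-equilibrium $a$ with $SW(a)\ge SW(\sigma)-\varepsilon$.*

*Proof.* Apply Theorem 5 with $\varepsilon/n$. As $0\le SW\le n$, the profiles that fail contribute at most $\varepsilon$ to $SW(\sigma)$. Take the best remaining profile. ∎

## How Much Ignorance Is Needed

One might hope that a carefully chosen profile needs less ignorance than a random one. In the worst case it does not.

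**Theorem 10.** *For every $n\ge8$ there is an $n$-player two-action win-lose game without ties that has the following property. If*
$$r\le\tfrac1{24}\sqrt{\lfloor\log_8n\rfloor},$$
*then at every pure profile some player gains $1$ by switching her action, and gains at least $1/2$ against every profile in her belief set.*

*Proof.* Let $k=\lfloor\log_8n\rfloor$ and $w=k2^k$. There are $k$ *core players*, whose actions form a vector $x\in\{-1,1\}^k$. For each $s\in\{-1,1\}^k$ there is a group of $w$ *watchers*, with actions $0$ and $1$. This uses $k+k4^k\le8^k$ players. Let $y_s$ be the number of watchers in group $s$ who play $1$, and let $H$ denote Hamming distance.

Each player has a target action that depends only on the other players. She receives $1$ if she plays it and $0$ otherwise.

- A watcher in group $s$ has target $1$ if and only if $H(x,s)\le k/6$.
- Core player $j$ has target $-1$ if $S_j:=\sum_sy_ss_j>0$, and target $1$ otherwise.
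- Any remaining player has a constant target.

It suffices to find, at each pure profile, a player who misses her target and whose target is unchanged with probability at least $3/4$ under each of her beliefs.

Under a belief in the ball, the expected number of changed actions among any $L$ opponents is at most $r\sqrt L$, by Cauchy–Schwarz. For the core this is at most $k/24$. For the watchers it is at most $r\sqrt{w2^k}\le w/24$. By Markov's inequality, each of the following events has probability at least $3/4$:

- fewer than $k/6$ core players change;
- fewer than $w$ watchers change.

If a watcher in group $x$ plays $0$, she is the required player. So is any watcher who plays $1$ in a group $s$ with $H(x,s)\ge k/3$.

Otherwise $y_x=w$, and $\langle s,x\rangle>0$ whenever $y_s>0$. Therefore
$$\sum_jx_jS_j=\sum_sy_s\langle s,x\rangle\ge wk,$$
and some core player $j$ has $x_jS_j\ge w$. Her target is $-x_j$. Each watcher who changes moves $S_j$ by $1$, so this target persists when fewer than $w$ watchers change. ∎

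The two directions together determine the threshold.

**Corollary 11.** *The infimum of the radii that guarantee existence is $\Theta(\sqrt{\log n})$ in each of the following settings.*

*(a) Pure $\varepsilon$-$U_r$-equilibria in all $n$-player games with payoffs in $[0,1]$ and at most $m$ actions, where $m\ge2$ and $C>0$ are fixed and $n^{-C}\le\varepsilon\le1/2$.*

*(b) Pure $U_r$-equilibria in all $n$-player two-action games without ties and with integer payoffs in $[0,n^C]$, where $C\ge0$ is fixed.*

*Proof.* The upper bounds are Theorem 5 and Corollary 7. The game of Theorem 10 belongs to both classes. ∎

## Discussion through Examples

### Matching the Majority

Suppose that a player wants to match the majority of an odd number $k$ of opponents, each of whom tosses a fair coin. Suppose also that the other side leads by $S$, which is typically of order $\sqrt k$.

A pure belief that justifies her action must change at least $S/2$ actions, so its distance is of order at least $k^{1/4}$. She may instead imagine that each member of the majority trembles with probability $2(S+1)/k$. The majority is then reversed with probability at least $1/2$. This belief has distance at most $2(S+1)/\sqrt k$, which is typically bounded. The saving comes from spreading the uncertainty over many opponents.

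### Lipschitz Games

Suppose that no opponent can change a player's payoff by more than $\lambda$. On a ball of radius $r$, the gain from a deviation then differs from its value at the center by at most $2\lambda r\sqrt n$. Any action that gains more than this is locally dominating.

Theorem 6 with $\varepsilon=1/n$ therefore gives a pure profile with regret $O\big(1/n+\lambda\sqrt{n\log(nm)}\big)$. For payoffs in $[0,1]$, this recovers the theorem of Azrieli and Shmaya, up to constants and the term $1/n$.

### A Rare Loss

Exact purification of a given equilibrium needs some assumption. Let $k=n-1$ players have constant payoffs and choose uniformly from $\{0,1\}$. The last player has a safe action that pays $1-2^{-k}$. Her risky action pays $0$ if all her opponents play $1$, and pays $1$ otherwise. It is an equilibrium for her to play safe.

With probability tending to one, the number $z$ of realized zeros is at least $k/3$. Suppose that $r\le\sqrt{k/3}/8$. By AM–GM, every belief in her ball gives the all-ones profile probability at most $(r/\sqrt z)^z\le2^{-k}$. The risky action then locally dominates the safe one, even at a radius of order $\sqrt n$. Its actual gain is only $2^{-k}$, in agreement with Theorem 5.

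## Conclusion and Future Avenues

For bounded payoffs and boundedly many actions, Euclidean ignorance of order $\sqrt{\log n}$ lets pure profiles stand in for any mixed equilibrium, up to inverse-polynomial gains. No smaller order suffices in all such games. These results concern locally undominated responses, and we make no such claim for the worst-case, best-case or regret rules.

We have not determined whether *exact* pure $U_r$-equilibria exist at radius $O(\sqrt{\log n})$ for arbitrary real payoffs, even with two actions. The last example shows that sampling an arbitrary Nash equilibrium cannot prove this. The constant $C_m$ from our proof also grows quickly, and the right dependence on $m$ for mixed deviations remains open. Finally, it would be useful to know when local-dominance dynamics reach the profiles whose existence we have shown.

## References

Acar, E., and Meir, R. 2020. Distance-based equilibria in normal-form games. In *AAAI*. arXiv:2002.03169.

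Azrieli, Y., and Shmaya, E. 2013. Lipschitz games. *Mathematics of Operations Research* 38(2). arXiv:1107.1520.

Dembo, A. 1997. Information inequalities and concentration of measure. *Annals of Probability* 25(2).

Gozlan, N.; Roberto, C.; Samson, P.-M.; and Tetali, P. 2017. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis* 273(11). arXiv:1412.7480.

Gradwohl, R., and Reingold, O. 2010. Partial exposure in large games. *Games and Economic Behavior* 68(2).

Harsanyi, J. C. 1973. Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. *International Journal of Game Theory* 2.

Kalai, E. 2004. Large robust games. *Econometrica* 72(6).

Lanzetti, N.; Fricker, S.; Bolognani, S.; Dörfler, F.; and Paccagnan, D. 2025. Strategically robust game theory via optimal transport. arXiv:2507.15325.

Ledoux, M. 1997. On Talagrand's deviation inequalities for product measures. *ESAIM: Probability and Statistics* 1.

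Marton, K. 1996. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6(3).

Meir, R.; Lev, O.; and Rosenschein, J. S. 2014. A local-dominance theory of voting equilibria. In *ACM EC*. arXiv:1404.4688.

Nash, J. 1951. Non-cooperative games. *Annals of Mathematics* 54(2).

Pradelski, B. S. R., and Tarbush, B. 2025. On the existence of pure epsilon-equilibria. arXiv:2502.07585.

Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81.
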